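# A Pigeonhole Proof that Single-Path Virtual Network Embedding Is NP-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The single-path Virtual Network Embedding Problem (VNEP) asks to place virtual nodes on distinct physical nodes and to route each virtual link along one path, within given capacities. Moura (2015) proved that deciding whether such a mapping exists is NP-Complete. This work gives a simpler proof, which assumes only Cook's theorem. Both networks are complete graphs of the same size, and every bandwidth demand and capacity is 2 or 3. No two links fit on one edge, and there are as many links as edges, so every link occupies exactly one edge. What remains is the Clique Problem. Since all demands and capacities are constants, the proof gives NP-Completeness in the strong sense.

**Keywords:** Virtual Network Embedding. NP-Completeness. Clique. Pigeonhole Principle.

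## 1 INTRODUCTION

Network virtualization lets an operator run a customer's network on shared hardware. To do so, the operator must choose a host for each virtual node and a route for each virtual link. Moura (2015, Theorem 3.3.1 and Corollary 1) showed that this problem is NP-Complete, and that finding any feasible mapping is already hard, regardless of its cost.

The VNEP resembles a search for one graph inside another, so the Clique Problem is a natural source of hardness. The obstacle is that a link may take a detour between two hosts that are not adjacent. This work rules out detours by adding links until there is no edge to spare.

The contributions are the following:

- a reduction from Clique that has no gadgets and is verified by one pigeonhole argument;
- a resulting proof of Moura's theorem and corollary in which every step after Cook's theorem is written out;
- hardness even when both networks are complete graphs of equal size, with unit CPU values and bandwidth values in $\{2,3\}$.

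Section 2 compares the proof with earlier ones. Section 3 defines the problem and proves the theorem, and Section 4 concludes.

## 2 RELATED WORK

Table 2.1 lists the original proof and the simplest later proofs known to the author for the feasibility question. Column **Strong** shows whether the reduction gives strong NP-Completeness. The last column shows what separates the source problem from Satisfiability (SAT); for the classical reductions, see (GAREY; JOHNSON, 1979).

Table 2.1: Overview of hardness proofs

| Reference | Source problem | Strong | Route from SAT to the source |
|---|---|---|---|
| Moura (2015) | Bin Packing | yes | via 3-Partition |
| Rost and Schmid (2018), Thm. 19 | 3-SAT | yes | clause splitting |
| Pankratov, Aksenov and Schmid (2023), Thm. 9 | Partition | no | encoding by large integers |
| Pankratov, Aksenov and Schmid (2023), Thm. 8 | 3-Partition | yes | via 3-Dimensional Matching and 4-Partition |
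| Benhamiche et al. (2025), Thm. 1 | Hamiltonian Cycle, degree at most 3 | yes | graph gadgets |
| This work | Clique | yes | one paragraph (Lemma 3.2.1) |

Moura (2015) builds a layered substrate whose central edges act as bins, and uses three CPU levels to pin the virtual nodes to their layers.

Pankratov, Aksenov and Schmid (2023) embed a weighted star into a path or into a tree of depth two. Benhamiche et al. (2025), following Wu et al. (2018), embed a cycle into a graph of maximum degree three. These reductions are about as short as Lemma 3.2.2 below. However, the reduction to a path gives only weak hardness, and the other two leave most of the work to the hardness proofs of their source problems. The same applies to the observation that embedding unit demands into a path of uniform capacity is the Minimum Cut Linear Arrangement problem. The present proof keeps the last step short and also removes these prerequisites.

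Rost and Schmid (2018) do start from 3-SAT, with directed networks. They create a substrate node for each satisfying assignment of each clause, order the clauses, and grade the node and edge capacities so that every link is forced onto a single edge. Here one count replaces the ordering and the grading.

Figiel et al. (2021, Theorem 2) give a very short reduction from Partition. It places many virtual nodes on one host, which Moura's model forbids.

Several ingredients used here are known. Rost and Schmid (2018) prevent sharing by making every demand larger than half of every capacity. Benhamiche et al. (2025, Theorem 5) and Figiel et al. (2021, Theorem 3) exclude detours with a tight cost bound, the latter in a clique reduction for a relaxed problem. Benhamiche et al. (2025, Theorem 8) embed a complete graph into a smaller one, with shared hosts, by a reduction from Edge-Disjoint Paths. Recording a graph as two weights on a complete graph is the textbook device for the Traveling Salesman Problem. The step that appears to be new is to exclude detours by making the number of links equal to the number of edges.

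## 3 VIRTUAL NETWORK EMBEDDING PROBLEM

The model is that of Moura (2015). Subsection 3.1 states it, and Subsection 3.2 establishes its complexity.

### 3.1 Problem Definition

An instance consists of two undirected graphs: a physical substrate network $G^S=(V^S,E^S)$ and a virtual network $G^V=(V^V,E^V)$. Members of $E^S$ are called *edges*, and members of $E^V$ are called *links*. Physical nodes have CPU capacities and edges have bandwidth capacities. Virtual nodes have CPU demands and links have bandwidth demands. All these values are nonnegative integers.

A *mapping* consists of an injective function $f:V^V\to V^S$ and, for each link $uv$, a simple path in $G^S$ between $f(u)$ and $f(v)$. The *load* of an edge is the total demand of the links whose paths use it. The mapping is *feasible* if the demand of each virtual node $v$ is at most the capacity of $f(v)$, and the load of each edge is at most its capacity. Its *cost* is the sum of the loads.

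The *feasibility version* of the VNEP asks whether a feasible mapping exists. The *cost version* asks whether one exists whose cost is at most a given bound.

### 3.2 Complexity

The only result assumed is Cook's theorem: deciding whether a formula in conjunctive normal form is satisfiable is NP-Complete (COOK, 1971).

An instance $I=(G,k)$ of the Clique Problem is a simple graph $G=(V,E)$ with $n$ vertices and an integer $1\le k\le n$. The question is whether $G$ has $k$ pairwise adjacent vertices. The following classical argument is repeated to keep the proof complete.

**Lemma 3.2.1** (KARP, 1972). *The Clique Problem is NP-Hard.*

*Proof.* Take a formula with $k\ge1$ clauses, none of them empty; other formulas are trivial to decide. Create a vertex for each occurrence of a literal. Join two occurrences if they lie in different clauses and are not negations of each other. Given a satisfying assignment, one true literal from each clause forms a $k$-clique. Conversely, a $k$-clique contains one literal from each clause and no contradictory pair, so making its literals true satisfies the formula. □

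The transformation $\phi$ turns $I$ into a VNEP instance. All CPU demands and capacities are 1.

**Virtual Network:** Take the complete graph on $V$, and fix any set $K$ of $k$ nodes. Links with both ends in $K$ have demand 3. All other links have demand 2.

**Physical Substrate Network:** Take the complete graph on $V$. Edges that belong to $G$ have capacity 3. All other edges have capacity 2.

As an example, let $G$ be a cycle on four vertices and let $k=3$. The three links of demand 3 would fit around the cycle, with one of them taking a detour. But they would occupy four of the six edges, leaving only two edges for the other three links.

**Lemma 3.2.2.** *$G$ has a $k$-clique if and only if $\phi(I)$ has a feasible mapping.*

*Proof.* Given a $k$-clique, let $f$ be a permutation of $V$ that sends $K$ onto it, and route each link $uv$ on the edge $f(u)f(v)$. Every edge carries exactly one link, and the links of demand 3 lie on edges of capacity 3. So the mapping is feasible.

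Conversely, take a feasible mapping. No edge carries two links, because $2+2>3$. Every link uses at least one edge, and there are as many links as edges. Hence every link $uv$ uses exactly one edge, which must be $f(u)f(v)$. If $u,v\in K$, this edge needs capacity 3, so it belongs to $G$. Thus $f(K)$ is a $k$-clique. □

**Lemma 3.2.3.** *Both versions of the VNEP belong to NP.*

*Proof.* A mapping is described by $f$ and by $|E^V|$ paths of at most $|V^S|$ nodes each. Injectivity, the paths, the capacities and the cost can all be checked in polynomial time. □

**Theorem 3.2.1.** *The feasibility and cost versions of the single-path VNEP are strongly NP-Complete. This holds even when both networks are complete graphs with the same number of nodes, all CPU values are 1, and all bandwidth values are 2 or 3.*

*Proof.* The instance $\phi(I)$ has the stated form and is built in polynomial time. Lemmas 3.2.1–3.2.3 therefore settle the feasibility version. A feasible mapping of $\phi(I)$ costs at most the total edge capacity, which is less than $3n^2$. With the cost bound $3n^2$, the two versions thus have the same answer. All numbers used are polynomially bounded, so the hardness is strong. □

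**Corollary 1.** *Unless $P=NP$, no polynomial time algorithm returns a feasible mapping for every single-path VNEP instance that has one. In particular, unless $P=NP$, the minimum-cost problem has no polynomial time approximation algorithm with any ratio.*

*Proof.* Run such an algorithm up to its time bound and check its output as in Lemma 3.2.3. This decides the feasibility version in polynomial time. An approximation algorithm must return a feasible mapping whenever one exists, so it would be such an algorithm. □

## 4 CONCLUDING REMARKS

The hardness of the VNEP follows from Cook's theorem in two short steps. Karp's graph turns a formula into a clique question, and a count of links and edges turns that question into an embedding problem. The proof also applies when virtual nodes may share a host up to its CPU capacity, since the unit CPU values already force $f$ to be injective.

The count relies on each link using a single path, and on both networks being complete. It does not address path splitting, and it does not replace the results of Section 2 for sparse topologies or uniform demands.
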